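\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RWF}{\mathcal{RWF}}
\newcommand{\Obj}{\mathcal{X}}
\newcommand{\Rset}{\mathit{Rset}}
\newcommand{\Dset}{\mathit{Dset}}
\newcommand{\Read}{\mathit{read}}
\newcommand{\Write}{\mathit{write}}
\newcommand{\TryC}{\mathit{tryC}}

\title{A Short Proof of the Kuznetsov--Ravi Lower Bound\\
for Partially Wait-Free Transactional Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuznetsov and Ravi studied dynamic, strictly serializable transactional
memories in which read-only transactions are wait-free and updating
transactions must commit when they run alone. They proved that if such a
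memory is weakly disjoint-access parallel and serves at least three
processes, then some read-only transaction of $m$ data items performs
$\Omega(m)$ read-after-write or atomic write-after-read patterns.
We give a short, self-contained proof. It rests on one fact about these
memories that does not mention synchronization: while some process and some
data item are still unused, a read-only transaction that is between two reads
can be forced to serialize after every transaction that has already committed.
Reading thus acts as locking, and the lower bound becomes an argument about two
transactions. The same fact yields the impossibility of strict disjoint-access
parallelism, also due to Kuznetsov and Ravi, for at least four processes and
three data items.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{transactional memory} (TM) lets processes group reads and writes of
data items into transactions, each of which either commits or aborts. The TM is
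\emph{dynamic} if it learns which items a transaction needs only as they are
requested. It is \emph{strictly serializable} if the committed transactions can
be explained by a serial order that agrees with real time.

Kuznetsov and Ravi~\cite{KR14} introduced the class $\RWF$ of dynamic, strictly
serializable TMs in which read-only transactions are wait-free, while an
updating transaction has to commit only if it runs alone. They asked what these
guarantees cost under \emph{weak disjoint-access parallelism} (weak DAP), which
forbids transactions on unrelated data to race for a memory location. The cost
is counted in \emph{read-after-write} (RAW) and \emph{atomic write-after-read}
(AWAR) patterns~\cite{AGK11}, which call for fences and for atomic
instructions, respectively. Their main lower bound~\cite[Theorem~4]{KR14},
proved with three processes, is that some read-only transaction of $m$ items
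performs $\Omega(m)$ patterns.

The original proof hides one writer inside a read that has no pattern. It then
moves a second writer from the beginning of the resulting execution to its end.
To justify the move, it proves absence of contention for each of the three pairs
of transactions. Each pair is treated in its own auxiliary execution, and the
conclusions are carried over to the interleaved execution by using the fact
that the first writer is hidden.

But does moving the second writer have anything to do with hiding the first?
It does not, and this is what shortens the proof. Under weak DAP, \emph{any} two
executions with no common process and no common data item commute, however the
transactions inside them are interleaved (Lemma~\ref{lm:commute}). So if an
unused process writes to an unused item, a reader cannot tell whether this
happened just now or before everything else. It has to return the new value,
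and this places it after all transactions committed so far
(Lemma~\ref{lm:open}). In effect, it holds a lock on what it has read. What
remains is the familiar reason why taking a lock needs a RAW or an
AWAR~\cite{AGK11}. The auxiliary executions and the transfers between them
disappear, and no step needs a case analysis.

We obtain the bound in full (Theorem~\ref{th:raw}). In a weak DAP TM in $\RWF$
with at least three processes, a transaction that runs alone from the initial
configuration and reads $m$ distinct items performs a pattern in each of its
first $m-1$ reads. It does so in the last read too, unless it reads every item
of the TM. Lemma~\ref{lm:open} also replaces the second half of the proof that
no TM in $\RWF$ is \emph{strictly} DAP~\cite[Theorem~3]{KR14}. We reprove that
result for at least four processes and three items (Theorem~\ref{th:strict}),
that is, with one process per transaction of the original construction. The
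space bound for invisible reads in~\cite{KR14} does not involve DAP, and we do
not revisit it.

\vspace{2mm}\noindent\textbf{Roadmap.}
Sections~\ref{sec:model} and~\ref{sec:classes} recall the definitions and prove
the commutation lemma. Section~\ref{sec:open} proves the locking property, and
Section~\ref{sec:raw} deduces the lower bound. Section~\ref{sec:strict} treats
strict DAP. Section~\ref{sec:related} traces the origin of each ingredient, and
Section~\ref{sec:disc} concludes.

\section{Model}
\label{sec:model}

We work in the model of~\cite{KR14}.

\vspace{2mm}\noindent\textbf{TM interface.}
The data items, called \emph{t-objects}, form a set $\Obj$. Each has an initial
value in a domain with at least two elements. A transaction $T_k$ invokes
\emph{t-operations} one at a time: a \emph{t-read} $\Read_k(X)$ returns a value,
a \emph{t-write} $\Write_k(X,v)$ returns \textit{ok}, and $\TryC_k$
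\emph{commits} $T_k$. Any of them may instead \emph{abort} $T_k$. A transaction
ends when it commits or aborts. Whenever we introduce a transaction, we give it
a fresh identifier.

\vspace{2mm}\noindent\textbf{TM implementations.}
There are $n$ asynchronous processes, each running one transaction at a time.
They carry out t-operations by applying deterministic \emph{primitives} to
shared \emph{base objects}. A primitive $\langle g,h\rangle$ applied to an
object in state $s$ atomically sets the state to $g(s)$ and returns $h(s)$. It
is \emph{trivial} if $g$ is the identity, and \emph{nontrivial} otherwise.
Within a t-operation, the local state of a process determines what it does next.

\vspace{2mm}\noindent\textbf{Executions and configurations.}
An \emph{event}, or step, is the invocation or response of a t-operation, or the
application of a primitive together with its result. A \emph{configuration}
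consists of the states of all processes and base objects. An \emph{execution} is
a sequence of events that the implementation can produce from the initial
configuration. All executions we construct are finite, and a dot denotes
concatenation. A fragment of an execution is \emph{solo} if all its events
belong to one transaction.

In an execution $E$, the \emph{read set} $\Rset(T)$ consists of the t-objects on
which $T$ has invoked t-reads, and the \emph{data set} $\Dset(T)$ of those on
which it has invoked t-reads or t-writes. Thus data sets grow as $E$ is
extended. A transaction is \emph{read-only} if it has invoked no t-write. We say
that $E$ \emph{uses} the processes that take steps in it and the t-objects in
its data sets. All others are \emph{unused} in $E$.

\vspace{2mm}\noindent\textbf{Transaction orders.}
A transaction $T$ precedes $T'$ \emph{in real time} if $T$ ends before the first
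event of $T'$. Two transactions are \emph{concurrent} if neither precedes the
other.

\vspace{2mm}\noindent\textbf{Contention.}
Two events \emph{contend} if they apply primitives to the same base object and
at least one of the primitives is nontrivial. Two transactions \emph{contend in}
$E$ if an event of one contends with an event of the other. They
\emph{concurrently contend after} $E$ if the events that they are about to
perform after $E$ contend.

\section{TM classes}
\label{sec:classes}

\noindent\textbf{TM correctness.}
A \emph{serialization} of an execution is a total order on its committed
transactions, possibly together with some whose $\TryC$ is pending, that has two
properties. First, it respects real-time precedence. Second, when these
transactions are listed one after another in this order, each t-read returns the
value of the last earlier t-write to its t-object, or the initial value if there
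is none. An implementation is \emph{strictly serializable} if each of its finite
executions has a serialization.

\begin{definition}[The class $\RWF$~\cite{KR14}]
The class $\RWF$ consists of the strictly serializable implementations that
provide:
\begin{itemize}
\item \emph{wait-free progress for read-only transactions}: each t-operation of
a read-only transaction, including $\TryC$, returns without aborting after
finitely many steps of that transaction;
\item \emph{sequential progress}: a transaction that starts when all earlier
transactions have ended, and runs solo, commits after finitely many steps.
\end{itemize}
\end{definition}

\noindent\textbf{Disjoint-access parallelism (DAP).}
The \emph{conflict graph} of $T$ and $T'$ in $E$ joins two t-objects whenever
both lie in the data set of one transaction that is $T$, is $T'$, or is
concurrent with one of them. An implementation is \emph{weak DAP} if, whenever
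$T$ and $T'$ concurrently contend after an execution $E$, their data sets
intersect or are connected by a path in this graph. It is \emph{strict DAP} if
any two transactions that contend in an execution have intersecting data sets.
Strict DAP implies weak DAP, since concurrently contending transactions contend
as soon as each takes one more step.

The following lemma is our only use of weak DAP. Both executions in it start
from the initial configuration, and either may contain concurrent or unfinished
transactions.

\begin{lemma}
\label{lm:commute}
Let $E$ and $F$ be executions of a weak DAP implementation that use no common
process and no common t-object. Then $E\cdot F$ and $F\cdot E$ are executions,
and they end in the same configuration.
\end{lemma}

\begin{proof}
It suffices to show that no event of $E$ contends with an event of $F$. Indeed,
each base object is then accessed by at most one of the two or changed by
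neither, so neither affects the other.

Suppose instead that $E$ and $F$ have prefixes $E'\cdot e$ and $F'\cdot f$ such
that $e$ and $f$ contend, and choose them with $|E'|+|F'|$ minimal. Then $(e,f)$
is the only contending pair between these prefixes. Hence $E'\cdot F'$ is an
execution, after which the transactions of $e$ and $f$ are about to perform $e$
and $f$, and so concurrently contend. But every data set in $E'\cdot F'$ lies
within the t-objects used by $E$ or within those used by $F$. No edge of the
conflict graph joins these two disjoint sets, which contradicts weak DAP.
\end{proof}

\section{On reads that act as locks}
\label{sec:open}

In this section, we show that a reader can be forced to the end of the serial
order. Call a transaction of an execution $E$ \emph{open} if it has invoked only
t-reads in $E$ and each of them has returned a value.

\begin{lemma}
\label{lm:open}
Let $M\in\RWF$ be weak DAP. Let $E$ be an execution of $M$ in which some process
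$p$ and some t-object $Y$ are unused, and let $T_0$ be open in $E$. Then $E$ can
be extended, with no new t-write other than one to $Y$, so that $T_0$ commits
and every serialization places $T_0$ after all transactions committed in $E$.
\end{lemma}

\begin{proof}
By sequential progress, there is a solo execution $\gamma$ in which $p$ runs a
transaction $T_2$ that writes a non-initial value $y$ to $Y$ and commits. By
Lemma~\ref{lm:commute}, $\gamma\cdot E$ and $E\cdot\gamma$ are executions that
end in the same configuration. By wait-free progress, $T_0$ can read $Y$ and
commit in a solo fragment $\sigma$ from this configuration.

In $\gamma\cdot E\cdot\sigma$, the only writer of $Y$ is $T_2$, and it precedes
$T_0$ in real time. So the t-read in $\sigma$ returns $y$. Therefore every
serialization of $E\cdot\gamma\cdot\sigma$ places $T_0$ after $T_2$, and by
real-time order it places $T_2$ after all transactions committed in $E$.
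\end{proof}

\section{The linear lower bound on expensive synchronization}
\label{sec:raw}

We now show that a t-read with no RAW and no AWAR lets a writer of the same
t-object commit unnoticed, which Lemma~\ref{lm:open} rules out.

\begin{definition}[RAW/AWAR metric~\cite{AGK11,KR14}]
An application of a trivial primitive is a \emph{read}. An application of a
nontrivial primitive is a (plain) \emph{write} if neither its result nor the
state it leaves depends on the state it finds, and is an \emph{AWAR} otherwise.
A \emph{RAW} in a solo fragment is a write to a base object $b$ followed, not
necessarily immediately, by a read of some $b'\neq b$, with no write to $b'$
between them.
\end{definition}

\begin{theorem}
\label{th:raw}
Let $M\in\RWF$ be weak DAP, with $n\geq 3$, and let $X_1,\dots,X_m$ be distinct
t-objects. In the solo execution in which $T_0$ reads $X_1,\dots,X_m$ and
commits, the $j$-th t-read contains a RAW or an AWAR for every $j\leq m$ with
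$j<|\Obj|$. In particular, $T_0$ is read-only, has $|\Rset(T_0)|=m$, and
performs at least $m-1=\Omega(m)$ non-overlapping RAWs/AWARs.
\end{theorem}

\begin{proof}
The execution exists by wait-free progress. Let $\alpha$ consist of its first
$j-1$ t-reads, let $\rho$ be the $j$-th, and let $u$ be the value that $\rho$
returns. By sequential progress, there is a solo execution $\beta$ in which a
second process runs a transaction $T_1$ that writes a value $w\neq u$ to $X_j$
and commits. By Lemma~\ref{lm:commute}, $\alpha\cdot\beta$ is an execution.

Suppose that $\rho$ contains no RAW and no AWAR. Write $\rho=\rho'\cdot\rho''$,
where $\rho'$ is the longest prefix without a write. Then $\rho'$ changes no
base object, so $\alpha\cdot\rho'\cdot\beta$ is an execution. Every read in
$\rho''$ is of an object written earlier in $\rho''$, as otherwise it would form
a RAW with the write that begins $\rho''$. So the results obtained in $\rho''$
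do not depend on the states of the base objects at its start, and
\[
  E=\alpha\cdot\rho'\cdot\beta\cdot\rho''
\]
is an execution. It uses two processes and $j<|\Obj|$ t-objects, $T_1$ is
committed in it, and $T_0$ is open. Lemma~\ref{lm:open} gives an extension in
which $T_0$ is serialized after $T_1$, the only writer of $X_j$. Hence
$\Read_0(X_j)$ must return $w$. But it returns $u$, a contradiction.
\end{proof}

\noindent\textbf{Remark.}
The proof does not use that $\alpha$ is solo. It applies unchanged to any
execution $\alpha\cdot\rho$ of $M$ that leaves two processes and one t-object
unused, where $\rho$ is a complete solo t-read, by a read-only transaction, of a
t-object unused in $\alpha$. Every such $\rho$ contains a RAW or an AWAR,
whatever other transactions have run or are still running.

\vspace{2mm}
An implementation has \emph{invisible reads} if its read-only transactions apply
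only trivial primitives. Each RAW and each AWAR includes a nontrivial one, so we
recover the following consequence.

\begin{corollary}[\cite{AHM11,KR14}]
If $n\geq 3$ and $|\Obj|\geq 2$, then no weak DAP implementation in $\RWF$ has
invisible reads.
\end{corollary}

\section{Impossibility under strict DAP}
\label{sec:strict}

This section gives a second application of Lemma~\ref{lm:open}. Under strict
DAP, a committed reader can see an update that an open reader has missed.

\begin{theorem}
\label{th:strict}
If $n\geq 4$ and $|\Obj|\geq 3$, then no implementation in $\RWF$ is strict DAP.
\end{theorem}

\begin{proof}
Suppose that $M\in\RWF$ is strict DAP. Let $\pi$ be a solo execution in which
$T_1$ writes non-initial values, called \emph{new}, to two t-objects $X$ and $Z$
and commits. Let $R_X$ and $R_Z$ be transactions of two further processes that
read $X$ and $Z$, respectively, and then commit. When run solo, neither returns
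the new value after the empty prefix of $\pi$, and each does after $\pi$. Let
$\pi'\cdot e$, with $e$ a single event, be the shortest prefix after which one
of them does. By symmetry, assume that it is $R_Z$. Let $\rho$ be the t-read of
$R_X$, run solo after $\pi'$. It does not return the new value.

Let $B$ be the set of base objects to which $\rho$ applies nontrivial
primitives. By strict DAP, $R_Z$ avoids $B$ in every extension of
$\pi'\cdot\rho$. Its solo run after $\pi'\cdot\rho$ is therefore also its solo
run after $\pi'$. This run differs from the one after $\pi'\cdot e$, so $e$
changes a base object that the run accesses, and that object is not in $B$.
Hence $\pi'\cdot\rho\cdot e$ is an execution, and it leaves the base objects
outside $B$ in the same states as $\pi'\cdot e$ does. The solo run $\tau$ of
$R_Z$ after $\pi'\cdot\rho\cdot e$ again avoids $B$, so it returns the new value
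and commits.

The execution $\pi'\cdot\rho\cdot e\cdot\tau$ uses three processes and two
t-objects, and $R_X$ is open in it. Lemma~\ref{lm:open} gives an extension in
which $R_X$ is serialized after $R_Z$ and no transaction other than $T_1$ writes
to $X$ or $Z$. Since $R_Z$ returns the new value, $T_1$ appears in the
serialization before $R_Z$, and so before $R_X$. Then $R_X$ must return the new
value too, a contradiction.
\end{proof}

\section{Related work}
\label{sec:related}

Theorems~\ref{th:raw} and~\ref{th:strict} are due to Kuznetsov and
Ravi~\cite{KR14}. Their statements leave the number of processes implicit, and
they point out in their Section~7 that the lower bound uses three. The only
other proof of that bound we know of, in Ravi's
thesis~\cite[Theorem~6.3]{Ravi15}, follows the same argument. When our lemmas
are unfolded, the transactions involved are those of~\cite{KR14}. Our
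contribution is to state Lemmas~\ref{lm:commute} and~\ref{lm:open} for
executions of arbitrary shape, which frees the last transaction from the rest of
the construction. The work that~\cite{KR14} does after its Claim~5, and again in
the second half of the proof of its Theorem~3, is then done once by
Lemma~\ref{lm:open}.

Attiya, Hillel and Milani~\cite{AHM11} introduced weak DAP. They showed that it
excludes invisible wait-free read-only transactions, and proved a linear lower
bound on writes under a stronger form of DAP. The idea of turning contention
into concurrent contention by cutting two runs short is theirs. In the version
used in~\cite[Lemma~1]{KR14} and~\cite[Lemma~1]{KR15}, the runs are solo
fragments, one following the other, and the proof has two cases.
Lemma~\ref{lm:commute} starts both runs from the initial configuration, so that
a minimal contending pair suffices, and it does not require them to be solo.
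Ellen \emph{et al.}~\cite{EFKMT12} also compare runs from a common
configuration, in their definition of feeble DAP for solo operations.

Perelman, Fan and Keidar~\cite{PFK10} proved that weak DAP is incompatible with
\emph{mv-permissiveness}, a progress condition under which readers cannot cause
writers to abort, for TMs whose operations do not block. The scenario behind
Lemma~\ref{lm:open}, in which a reader cannot detect the real-time order of two
unrelated writers, already appears in their work. Peluso
\emph{et al.}~\cite{PPRRQ15} showed that DAP and invisible wait-free read-only
transactions can coexist under a weaker consistency condition, and that
real-time order has to be relaxed for this.

The RAW/AWAR metric is from Attiya \emph{et al.}~\cite{AGK11}, as is the
technique of running a rival just before the first write of an operation. That
technique is also the core of~\cite[Claim~5]{KR14}. The choice of a critical
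event in Theorem~\ref{th:strict} follows~\cite{KR14}. Guerraoui and
Kapa{\l}ka~\cite{GK08} used such an event earlier to show that obstruction-free
TMs cannot be strict DAP. Our proofs do not invoke any of these results.

\section{Concluding remarks}
\label{sec:disc}

We derived both DAP results of~\cite{KR14} from one property of weak DAP
implementations in $\RWF$: while a process and a t-object are unused, an open
reader can be forced to serialize after everything that has committed. The
proofs use progress only for solo runs, and sequential progress only from the
initial configuration. They do rely on dynamic data sets, as the original proofs
do, since in Lemma~\ref{lm:open} the reader goes on to a t-object that it has
not announced. They make no claim about TMs whose transactions declare their
data sets in advance.

\end{document}
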